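# A Conditional Complexity Trichotomy for Bounded-Width Decision Queries over Finite Expected Utility Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Plausibility-Feasibility-Utility (PFU) framework expresses sequential decision problems as queries over an algebraic expected utility structure. Variable elimination answers queries of small constrained width efficiently, but only under additional axioms. In this article, we determine what happens without such axioms, for every finite structure with totally ordered utilities. Let $N$ be the number of table entries that variable elimination would process. Exactly one of three cases occurs: (1) queries can be answered in time $O(N)$; (2) they can be answered in time polynomial in $N$, but not in time $O(N^{2-\varepsilon})$ under the Strong Exponential Time Hypothesis; (3) they cannot be answered in polynomial time under the Exponential Time Hypothesis. The lower bounds hold at width 1, with unbounded domains. The cases are separated by two algebraic invariants, and each tractable case has its own generic algorithm. The classification holds for queries with arbitrary tables. It also holds for normalized PFU networks when plausibilities are divisible, as booleans, possibility degrees, and capped $\kappa$-rankings are.

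## 1. Introduction

Algebraic frameworks for decision making let one algorithm serve many models of uncertainty and preference. In the PFU framework of Pralet, Verfaillie, and Schiex (2007), the difficulty of a query depends on two things:

1. the *network*, measured by its width along an elimination order that respects the order of decisions and observations;
2. the *algebraic structure*, which says how plausibilities and utilities are combined and eliminated.

Small width is useful only if the algebra cooperates. Pralet et al. give two axioms, Ax1 and Ax2, under which variable elimination applies. They propose to characterize the algebraic properties that lead to a given complexity.

The closest earlier work falls into three groups:

- *Sufficient conditions.* Semiring valuation algebras (Kohlas & Wilson, 2008), multi-operator cluster DAGs (Pralet, Schiex, & Verfaillie, 2006), and aggregate queries (Abo Khamis, Ngo, & Rudra, 2016) all rely on distributive laws.
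- *Results on graphs, for a fixed algebra.* These are well developed for quantified formulas (Chen & Dalmau, 2012; Atserias & Oliva, 2014; Ganian & Gründel, 2026).
- *Results on particular criteria.* Garcia and Sabbadin (2008) study possibilistic influence diagrams, and Fargier, Ben Amor, and Guezguez (2011) classify a list of criteria on explicit decision trees. Camara (2022) relates tractable choice under probabilistic expected utility to separability of the utility function.

This article classifies all finite structures with totally ordered utilities, under the Exponential Time Hypothesis (ETH) and its strong form (SETH). For normalized networks we also assume that plausibilities are divisible. Distributivity turns out not to be the boundary:

- The cost of variable elimination is attainable exactly when, for each utility threshold, every subproblem has at most one date whose timing matters to the rest of the problem.
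- Polynomial time is attainable exactly when only boundedly many independent subproblems can be jointly indispensable to an outcome.

### Article Outline

Section 2 fixes the notation, and Section 3 translates queries into sums of games. Section 4 defines the two invariants and states the trichotomy. Algorithms are given in Section 5, lower bounds in Section 6, and examples in Section 7. Section 8 discusses what is gained and what remains open. Notations are listed in Appendix A, and all proofs are in Appendix B.

## 2. Background Notations and Definitions

We write $[a,b]$ for the set of integers from $a$ to $b$. The structure is always fixed, and time is measured on a word RAM.

**Definition 1.** *(Finite structure) A* finite structure *consists of a finite commutative semiring $(E_p,\oplus_p,\otimes_p)$, a finite semimodule $(E_u,\oplus_u,\otimes_{pu})$ over it, and a commutative monoid $(E_u,\otimes_u)$. The set $E_u$ has a total order for which $\oplus_u$ and all maps $u\mapsto p\otimes_{pu}u$ are monotonic. The identities of $\oplus_p,\otimes_p,\oplus_u$ are denoted $0_p,1_p,0_u$.*

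*Plausibilities are* divisible *if for all $p_0,p_1$ there are $a_0,a_1$ with $a_0\oplus_p a_1=1_p$ and $p_j=(p_0\oplus_p p_1)\otimes_p a_j$ for $j=0,1$.*

Divisibility is a condition used by Weng (2006). It holds for booleans, for possibility degrees on a finite scale, and for $\kappa$-rankings capped at a finite value.

**Definition 2.** *(Query) A* query *consists of finite domain variables $x_1,\dots,x_n$, tables $P_j,F_j,U_j$ with values in $E_p$, the booleans, and $E_u$, and one operator $op_i$ per variable. The operator is $\min$ or $\max$ for a* decision *variable and $\oplus_u$ for an* environment *variable. The answer is*

$$\underset{x_1}{op_1}\cdots\underset{x_n}{op_n}\ \big(\wedge_j F_j\big)\star\Big(\big(\otimes_{p\,j}P_j\big)\otimes_{pu}\big(\otimes_{u\,j}U_j\big)\Big).$$

*Here $b\star u$ equals $u$ if $b$ is true. Otherwise it equals a special value $\Diamond$, which is an identity for every $op_i$.*

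**Definition 3.** *(Normalized query) A query is* normalized *if its variables are partitioned into decision components and environment components, arranged in a DAG, such that:*

1. *each $P_j$ (resp. $F_j$) is attached to an environment (resp. decision) component, and involves only this component and its parents;*
2. *combining the tables attached to a component and eliminating that component with $\oplus_p$ (resp. $\vee$) gives $1_p$ (resp. true);*
3. *if $x,y$ have different types and a directed path leads from the component of $x$ to that of $y$, then $x$ precedes $y$.*

These are the PFU queries without free variables. We consider two *regimes*. In the *unrestricted regime*, the structure is any finite structure and all queries are allowed. In the *normalized regime*, plausibilities are divisible and only normalized queries are allowed.

**Definition 4.** *(Width and cost) Process the variables from last to first. The* bucket *of $x$ holds the tables whose last variable is $x$. Let $B_x$ consist of $x$ and the variables of these tables. Processing $x$ produces a new table with scope $B_x-\{x\}$. The* width *is $w=\max_x|B_x|-1$. The* cost *$N$ is $\sum_x(1+|bucket(x)|)\cdot|dom(B_x)|$ plus the number of constant input tables.*

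With $m$ tables and domains of size at most $d$, we have $N=O((n+m)d^{w+1})$. Time polynomial in $N$ therefore means polynomial time at every fixed width.

ETH states that 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$ for some $\delta>0$. SETH implies that CNF-SAT cannot be solved in time $2^{(1-\delta)n}$ times a polynomial, for any $\delta>0$ (Impagliazzo & Paturi, 2001).

## 3. From Queries to Sums of Dated Games

**Example.** *Let utilities be bits combined by addition modulo 2. Then $\max_x\min_y(x+y)=0$, whereas $\min_y\max_x(x+y)=1$. The two subproblems share no variable, yet their order matters. A sound summary of a subproblem must therefore say something about when it is played.*

**Definition 5.** *(Game algebra) A* game algebra *$\mathcal A$ consists of a finite totally ordered set $E$, a set $\Omega$ of binary operators on $E$ containing $\min$ and $\max$, a finite commutative monoid $M$, and a map $h:M\to E$.*

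A structure has one game algebra per regime, both with $E=E_u$:

- In the unrestricted regime, $M=(E_p,\otimes_p)\times(E_u,\otimes_u)$, $h(p,u)=p\otimes_{pu}u$, and $\Omega=\{\min,\max,\oplus_u\}$.
- In the normalized regime, $M=(E_u,\otimes_u)$ and $h$ is the identity. The set $\Omega$ consists of $\min$, $\max$, and the *lotteries* $(u_0,u_1)\mapsto(a_0\otimes_{pu}u_0)\oplus_u(a_1\otimes_{pu}u_1)$ with $a_0\oplus_pa_1=1_p$.

**Definition 6.** *(Game) A* game *is either a* constant *$m\in M$, or a* move *$f_t(G_0,G_1)$, where $f\in\Omega$, $t$ is a real number called a* date*, and $G_0,G_1$ are games whose dates exceed $t$. Values are given by $val(m)=h(m)$ and $val(f_t(G_0,G_1))=f(val(G_0),val(G_1))$. Given a threshold $\theta\in E$, a game is* won *if its value is at least $\theta$, and* lost *otherwise. This is its* outcome*.*

**Definition 7.** *(Sum) Let two games have disjoint sets of dates. If both are constants, their* sum *is their product in $M$. Otherwise the earliest move is played first: if $t$ precedes all dates of $H$, then*

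$$f_t(G_0,G_1)+H=H+f_t(G_0,G_1)=f_t(G_0+H,\,G_1+H).$$

Sums are associative and commutative, and their values depend only on the relative order of the dates. They resemble the sums of Conway (1976), except that the order of play is imposed. We write $\min_zG_z$ or $\max_zG_z$ for a tree of binary moves choosing among the $G_z$. These moves are dated before all the games under discussion.

A *circuit* is a DAG of constants, moves, and binary sums in which every node denotes a game.

**Proposition 1.** *In either regime, one can in time $O(N)$ either detect that the answer to a query is $\Diamond$, or build a circuit of size $O(N)$ whose value is the answer.*

The circuit is essentially the AND/OR graph of Dechter and Mateescu (2007), with dates added. It cannot be evaluated directly, because $val(G+H)$ is not determined by $val(G)$ and $val(H)$.

## 4. Two Invariants of a Structure

A *context* for some games is a game whose dates are disjoint from theirs. We write $G\equiv G'$ if $val(G+H)=val(G'+H)$ for every context $H$.

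**Definition 8.** *(Narrow algebra) A date $t$ of $G$ is* $\theta$-critical *if some context $H$ has a date $s$, adjacent to $t$ among the dates of $G+H$, such that moving $s$ just past $t$ changes the outcome at $\theta$. A date is* critical *if it is $\theta$-critical for some $\theta$. The algebra is* narrow *if every game has at most one $\theta$-critical date for each $\theta$.*

**Definition 9.** *(Unanimity number) Games $G_1,\dots,G_n$ are* unanimous *if, for some context $H$ and some threshold, the outcome of $H+G_1+\dots+G_n$ differs from that of $H+\sum_{i\in I}G_i$ for every $I\subsetneq[1,n]$. The* unanimity number *$un(\mathcal A)$ is the supremum of the sizes of unanimous families.*

**Theorem 1.** *(Trichotomy) Consider a finite structure in the unrestricted regime, or a finite structure with divisible plausibilities in the normalized regime. Let $\mathcal A$ be its game algebra. Exactly one of the following cases holds.*

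1. *$\mathcal A$ is narrow. Then queries can be answered in time $O(N)$.*
2. *$\mathcal A$ is not narrow and $un(\mathcal A)$ is finite. Then queries can be answered in time $N^{O(1)}$. Under SETH, they cannot be answered in time $O(N^{2-\varepsilon})$ for any $\varepsilon>0$.*
3. *$un(\mathcal A)$ is infinite. Then, under ETH, queries cannot be answered in time $N^{O(1)}$.*

*Both lower bounds hold for queries of width 1 with unbounded domains.*

## 5. Algorithms

### 5.1 Variable Elimination with Dated Messages

In a narrow algebra, a game is determined up to equivalence by one of finitely many *shapes* and by at most $|E|$ dates. These descriptions can serve as the entries of the tables passed between buckets.

**Theorem 2.** *Over a narrow game algebra, circuits can be evaluated in linear time. Moreover, it is decidable whether a given game algebra is narrow.*

### 5.2 Evaluation by Deletion

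The second algorithm keeps a few subproblems side by side. When there are too many, it recovers their joint value from the values of smaller sums.

It relies on Folkman's finite unions theorem (Graham, Rothschild, & Spencer, 1990, Section 3.4): *for all $n$ and $c$, there is an $L$ such that every $c$-coloring of the nonempty subsets of $[1,L]$ admits $n$ disjoint nonempty sets whose nonempty unions all have the same color.* Fix such an $L$ for $n=un(\mathcal A)+1$ and $c=|E|$. Figure 1 shows the algorithm. The first call is on the list containing the root.

```
Eval(S)          S: list of at most L nodes; all results are cached
  if |S| = L then
      color each nonempty set I of positions by Eval(S without I)
      find un(A)+1 disjoint nonempty sets whose nonempty unions
          all have one color, and return this color
  if S contains a sum node then
      return Eval(S with this node replaced by its two children)
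  if S contains only constants then return h(their product)
  let f_t(G0, G1) be the earliest move in S
  return f(Eval(S with G0 in its place), Eval(S with G1 in its place))
```

**Figure 1:** Evaluation by deletion.

**Theorem 3.** *If $un(\mathcal A)$ is finite, the algorithm of Figure 1 evaluates circuits of size $s$ in time $O(s^L)$.*

## 6. Lower Bounds

Both lower bounds let independent subproblems compare symbols through the timing of their moves.

**Definition 10.** *(Agreement test) A* $k$-party agreement test *on the alphabet $[1,a]$ consists of a threshold and games $A_i(z)$, for $i\in[1,k]$ and $z\in[1,a]$, where different parties $i$ use disjoint dates. The test is* positive *if $\sum_iA_i(z_i)$ is won exactly when $z_1=\dots=z_k$, and* negative *if it is lost exactly then. The algebra* supports $k$ parties *if tests of one of these kinds can be built in time polynomial in $a$.*

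**Proposition 2.** *In either regime, suppose that the game algebra supports $k\ge2$ parties. Then satisfiability of a CNF formula $\varphi$ with $n$ variables reduces, in time $2^{n/k}|\varphi|^{O(1)}$, to a query of width 1 and cost $2^{n/k}|\varphi|^{O(1)}$.*

The split into $k$ blocks of variables is standard (Pătraşcu & Williams, 2010). The main work lies in obtaining the tests.

**Theorem 4.** *(a) A game algebra which is not narrow supports 2 parties. (b) A game algebra with infinite unanimity number supports $k$ parties for every $k\ge 2$.*

Part (b) is the core of the article. Its hypothesis says nothing about timing, and the unanimous games may be arbitrarily deep. The proof widens every date into an interval, as far as possible without changing certain outcomes. A pigeonhole argument shows that any large enough group of games is then obstructed in at least three places. Two obstructions, shifted in opposite directions, test an equality.

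## 7. Back to Concrete Structures

The following structures have divisible plausibilities.

- **Parity.** Plausibilities are boolean, $E_u=\{0,1\}$, $\oplus_u=\max$, $\otimes_{pu}=\wedge$, and $\otimes_u$ is addition modulo 2.
- **Bottleneck costs with cap $r\ge1$.** Surprise degrees and costs lie in $[0,r]$, and smaller costs are preferred. Both $\oplus_p$ and $\oplus_u$ take the smaller number. Both $\otimes_p$ and $\otimes_{pu}$ are addition capped at $r$. The operator $\otimes_u$ takes the larger cost.
- **Halved gains.** Plausibilities are $\kappa$-rankings capped at 21. Gains lie in $\{-\infty\}\cup[0,2^{20}-1]$, with $\oplus_u=\max$ and with capped addition as $\otimes_u$. Each unit of surprise maps a positive gain $u$ to $\lfloor u/2\rfloor$, and any other gain to $-\infty$.

**Proposition 3.** *For normalized queries:*

*(a) With parity, queries can be answered in time $O(N)$.*

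*(b) With bottleneck costs, queries can be answered in time $N^{O(1)}$ for each fixed $r$. Under SETH, they cannot be answered in time $O(N^{k-\varepsilon})$ when $k\ge2$ and $r\ge3k+1$.*

*(c) With halved gains, deciding whether the answer reaches a threshold is PSPACE-complete at width 1.*

All operators in (b) and (c) are monotonic.

## 8. Gains and Costs

**A complete list of algorithms.** In either regime and under the stated hypotheses, the two algorithms of Section 5 cover everything that is possible. If any method answers the queries of a finite structure in time $O(N)$, dated messages do. If any method is polynomial at width 1, evaluation by deletion is polynomial at every fixed width. By Proposition 3(b), no single exponent serves all tractable structures.

**Few axioms.** Theorems 2 to 4 assume nothing about the operators in $\Omega$ beyond the presence of $\min$ and $\max$. They therefore also apply to finite recursive criteria that are not expected utilities.

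**Limits.** The exponent $L$ comes from Ramsey theory and is not claimed to be tight. We do not prove that finiteness of $un(\mathcal A)$ is decidable, nor that every structure in the third case is PSPACE-hard. For normalized queries with nondivisible plausibilities, we obtain only the upper bounds of the unrestricted regime. Infinite structures are not covered.

## 9. Conclusion

Under ETH and SETH, and with divisible plausibilities in the normalized regime, two properties of a finite structure determine what small width can achieve. Narrowness characterizes the cost of variable elimination, and bounded unanimity characterizes polynomial time. The next steps are to decide the second property and to find the exact exponent of each tractable structure.

## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $w$, $N$ | Width and cost of a query |
| $\Diamond$ | Unfeasible value |
| $\mathcal A=(E,\Omega,M,h)$ | Game algebra |
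| $f_t(G_0,G_1)$ | Move with operator $f$ at date $t$ |
| $G+H$ | Sum of games |
| $G\equiv G'$ | Same value in every context |
| $\pi G$ | $G$ redated by an increasing bijection $\pi$ of $\mathbb R$ |
| $un(\mathcal A)$ | Unanimity number |

## Appendix B. Proofs

### Proof of Proposition 1

*Unrestricted regime.* Adjoin $\Diamond$ to $M$ as an absorbing element of value $\Diamond$, and view every table entry as a constant. For each variable $x_i$ and each assignment $A$ of $B_{x_i}-\{x_i\}$, create a node $(x_i,A)$. It applies $op_i$ over $dom(x_i)$, using binary moves dated between $i$ and $i+\frac12$.

The successor for a value $v$ is a sum with one term per table in the bucket of $x_i$. An input table contributes its entry at $A.(x_i,v)$. A table produced by a variable $y$ contributes the corresponding node of $y$. The root is the sum of the terms for tables of empty scope.

The buckets form a forest, so summands have disjoint dates. The circuit has size $O(N)$. Since sums are played in order of date, the root denotes the full decision tree of the query.

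Call a node *dead* if all its leaves are $\Diamond$. A sum is dead iff one child is, and a move is dead iff both are. If the root is dead, the answer is $\Diamond$. Otherwise, replace each move with one dead child by its other child. This removes $\Diamond$ and preserves the value.

*Normalized regime.* Build the same circuit. Let $A$ assign $x_1,\dots,x_{i-1}$. We need two facts.

First, if $A$ has a feasible completion and $x_i$ is an environment variable, then every extension of $A$ to $x_i$ has one. Indeed, the decision components descending from the component of $x_i$ lie after $x_i$. They can be reassigned in topological order, by normalization, and no other feasibility table is affected. Hence no environment branch of a feasible position has been removed.

Second, let $m(A)$ be the result of eliminating the unassigned environment variables from $\otimes_{p\,j}P_j$ with $\oplus_p$. Then $m(A)$ does not depend on the unassigned decisions. Indeed, the environment components descending from these decisions are entirely unassigned. Eliminating them in reverse topological order gives $1_p$, and the remaining tables involve no unassigned decision. Likewise, $m(\emptyset)=1_p$.

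Define the mass $\mu$ of a node as follows. A constant $(p,u)$ has mass $p$. A sum combines the masses of its children with $\otimes_p$, and an environment move combines them with $\oplus_p$. A decision move takes the mass of its first child.

A position reached from the root is a sum of nodes, and so has a mass. By backward induction, the position reached by $A$ has mass $m(A)$. In particular, a decision move never changes the mass of a position.

Now replace each constant $(p,u)$ by $u$. Replace each environment move by the lottery that divisibility gives for the masses of its children. If a position $S$ becomes $S'$, then

$$val(S)=\mu(S)\otimes_{pu}val(S').$$

This follows by backward induction, using monotonicity at decision moves and the semimodule laws at environment moves. The root has mass $1_p$, which concludes the proof. □

### Proof of Theorem 2

Dates of a context can always be perturbed to avoid a finite set, so $\equiv$ is transitive. Also, $\pi$ maps the $\theta$-critical dates of $G$ to those of $\pi G$. Critical dates play the role of least supports in nominal sets over an order (Bojańczyk, Klin, & Lasota, 2014).

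**Lemma 1.** *(a) If $\pi$ fixes the critical dates of $G$, then $\pi G\equiv G$. (b) Equivalent games have the same $\theta$-critical dates. (c) Sums and moves preserve $\equiv$.*

*Proof.* (a) Fix a context. Slide each date $t$ of $G$ to $\pi(t)$, one at a time. First treat those with $\pi(t)<t$ in increasing order, then the others in decreasing order. The internal order of $G$ is preserved. Only noncritical dates cross dates of the context, so the value never changes.

(b) Let $G\equiv G'$, and let $H$ and $s$ show that $t$ is $\theta$-critical in $G$. Put $s$ at $t-\delta$ or at $t+\delta$, for a very small $\delta$. These two contexts give different outcomes with $G$, hence with $G'$. So $t$ is a date of $G'$ and is $\theta$-critical.

(c) For a sum, replace one summand at a time and treat the other as part of the context. If dates collide, perturb noncritical dates, using (a) and (b). For a move at date $t$, use induction on the moves of the context that precede $t$. □

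**Lemma 2.** *For every $c$, there is a number $q_c$ with the following property. Given $c$ disjoint intervals, the games dated inside their union fall into at most $q_c$ classes, such that games of one class have the same value in every context dated outside the union.*

*Proof.* Cut the line into $2c+1$ consecutive segments, alternately outside and inside. For each $j$, consider the matrix of values $val(G+H)$, where the row $G$ uses inside segments, the column $H$ uses outside segments, and only the last $j$ segments are used. For $j=0$, it has $|M|$ rows and columns.

Suppose that an inside segment is added. Its moves precede all dates of all columns, so the new rows arise from old rows by applying operators entrywise. Equal columns therefore remain equal. If there are $b$ distinct columns, there are at most $|E|^b$ distinct rows. Adding an outside segment is symmetric. The claim follows by induction on $j$. □

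*Finitely many shapes.* We first show that only finitely many $\equiv$-classes have a given set $C$ of critical dates. Take small intervals around the points of $C$, or any one bounded interval if $C$ is empty. By Lemma 1(a), each class has a member dated inside these intervals.

Let $G,G'$ be two such members in the same class of Lemma 2, and let $H$ be a context. Some $\pi$ fixes $C$ and moves all dates of $H$ outside the intervals. Then

$$val(G+H)=val(\pi G+\pi H)=val(G+\pi H)=val(G'+\pi H)=val(G'+H).$$

Hence $G\equiv G'$, as required.

A *shape* is an orbit of $\equiv$-classes under increasing bijections. We have shown that there are finitely many shapes with at most $|E|$ critical dates. By Lemma 1(a), a class is determined by its shape and its critical dates.

*Evaluation.* In a narrow algebra, every game has at most $|E|$ critical dates. Label each node, bottom-up, by its shape and critical dates.

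Consider two nodes with the same operation whose children have the same shapes. Suppose that the critical dates of their children, together with the date of the move if any, are in the same relative order. Then one bijection $\pi$ maps the first configuration to the second. By Lemma 1, it also maps the first resulting class to the second. Taking bijections that fix all these dates shows that the critical dates of the result are among them.

The label of a node can thus be read from a fixed finite table after a constant number of comparisons. The shape of the root determines its value.

*Decidability.* We first decide whether $G\equiv G'$. For a date $\tau$ and a context $H$ dated after $\tau$, record the vector of values $val(K+H)$, where $K$ ranges over the subtrees of $G$ and $G'$ dated after $\tau$. The set of possible vectors can be computed by decreasing $\tau$, starting from constant contexts. Between dates of $G$ and $G'$, close it entrywise under $\Omega$. At such a date, extend each vector to the subtrees rooted there. The final set decides equivalence. Applied to $G$ and a copy with one date moved, it also decides $\theta$-criticality.

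Now keep a list of games, one per shape, starting with the constants. Form all moves whose children are redated members of the list, in all relative orders. If a game with two $\theta$-critical dates appears, the algebra is not narrow. Otherwise add the new shapes and repeat. The list stabilizes, because only finitely many shapes can occur. By induction and Lemma 1, it then contains the shape of every game, and the algebra is narrow. □

### Proof of Theorem 3

Each recursive call decreases the total size of the unfolded expressions in the list, so the recursion terminates. The last three cases of Figure 1 are correct by Definition 7.

In the first case, let $v$ be the color returned and let $n=un(\mathcal A)+1$. Let $G_1,\dots,G_n$ be the sums of the nodes in the sets found, and let $H$ be the sum of the remaining nodes. Then $H+\sum_{i\in I}G_i$ has value $v$ for every $I\subsetneq[1,n]$. If the full sum had a value $v'\ne v$, the family would be unanimous at the threshold $\max(v,v')$. This contradicts the choice of $n$.

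There are $O(s^L)$ lists, and each requires constant work outside recursive calls. □

### Proof of Proposition 2

*Playing games along a path.* Suppose that a variable $z_i$ selects one of the trees $A_i(z)$, and identify its value with the root of that tree. Append to $z_i$ a path with one variable for each move $\nu$ of these trees, in order of date. Each of these variables ranges over all nodes of the trees. If its predecessor has value $\nu$, its legal values are the two children of $\nu$. Otherwise it must copy its predecessor.

If $\nu$ uses $\min$ or $\max$, the variable is a decision with that operator, and illegal values are unfeasible. Otherwise it is an environment variable. Illegal values then have plausibility $0_p$ and legal ones $1_p$, except that the children of a lottery receive its two weights. Unary tables on the last variable give the constant at the leaf reached.

Interleave the paths of all parties by date. Illegal branches contribute $\Diamond$ to a decision or $0_u$ to an $\oplus_u$, and lottery weights factor out of later eliminations. Eliminating the paths therefore computes $val(\sum_iA_i(z_i))$.

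*The formula.* Take a positive test whose alphabet consists of the literals and two symbols $\top,\bot$. Split the variables of $\varphi$ into $k$ blocks of size at most $\lceil n/k\rceil$. Place the following decisions before the paths:

1. $X_1,\dots,X_k$, maximized, where $X_i$ is an assignment of block $i$;
2. $C$, minimized, which is a dummy clause or a clause not satisfied by $X_k$;
3. $z_k$, maximized, which is $\top$ if $C$ is the dummy clause, and otherwise is $\bot$ or a literal of $C$ outside block $k$;
4. $z_1,\dots,z_{k-1}$, maximized, where $z_i$ is any symbol other than $\bot$ and the literals falsified by $X_i$.

All $z_i$ can be made equal iff $C$ is the dummy clause or is satisfied by $X_1,\dots,X_{k-1}$. So the answer reaches the threshold iff $\varphi$ is satisfiable. For a negative test, exchange $\min$ and $\max$ in these decisions and negate the conclusion.

Every variable has at most one earlier neighbor, so the width is 1. The cost is as stated, since each $X_i$ has a single neighbor, whose domain has polynomial size. In the normalized regime, the query is normalized, with singleton components and arcs along the paths. □

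### Proof of Theorem 4(a)

Let $t_1\neq t_2$ be $\theta$-critical in $G$, with witnesses $H_j$ and $s_j$. Put $\sigma_j=1$ if $G+H_j$ is won when $t_j$ comes after $s_j$, and $\sigma_j=-1$ otherwise. Choose $\delta>0$ so that the windows of radius $(a+1)\delta$ around $t_1,t_2$ are disjoint and contain no other date of $G,H_1,H_2$.

Obtain $A_1(z)$ from $G$ by moving $t_1$ to $t_1+\sigma_1z\delta$ and $t_2$ to $t_2-\sigma_2z\delta$. Obtain $H_1(z')$ by moving $s_1$ to $t_1+\sigma_1(z'-\frac12)\delta$, and $H_2(z')$ by moving $s_2$ to $t_2-\sigma_2(z'+\frac12)\delta$.

Then $A_1(z)+H_1(z')$ is won iff $z\ge z'$, and $A_1(z)+H_2(z')$ is won iff $z\le z'$. Setting $A_2(z')=\min(H_1(z'),H_2(z'))$ gives a positive test. □

### Proof of Theorem 4(b)

Fix $k\ge1$. We build a test for $k+1$ parties, numbered from $0$ to $k$, on an alphabet of size $a\ge2$. Let $q=\max(q_1,q_2,q_3)$, with the $q_c$ of Lemma 2. Take a unanimous family $G_1,\dots,G_n$ with

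$$n\ge4kq(6q+7),$$

and fix its context $G_0$ and its threshold. Let $D$ be the set of all their dates. We may assume $D\ne\emptyset$, replacing $G_0$ by $\min(G_0,G_0)$ if necessary. Each date has an *owner* among $G_0,\dots,G_n$.

**Step 1: widening the dates.** A *schedule* is a linear order on $D$ that preserves the order within each $G_i$. For $I\subseteq[1,n]$ with $|I|\le q$, let

$$T_I=\sum_{i\in[0,n]-I}G_i.$$

A schedule is *safe* if every $T_I$ has the same outcome under it as under the original order. By unanimity, under a safe schedule the outcome of $T_\emptyset$ differs from that of every other $T_I$.

An *arrangement* assigns to each $t\in D$ an open interval $(l_t,r_t)$, with all endpoints distinct. The pair $(t,t')$ is *forced* if $r_t<l_{t'}$. A schedule is *allowed* if it puts $t$ before $t'$ for every forced pair $(t,t')$.

A schedule is allowed iff it can be realized by choosing one point in each interval. For the nontrivial direction, place each date just after the largest left endpoint belonging to itself or to a predecessor in the schedule. This endpoint is smaller than the right endpoint of the date, since the schedule is allowed.

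Call an arrangement *good* if it allows the original order and allows only safe schedules. Very short intervals around the original dates form a good arrangement. Fix a good arrangement with the fewest forced pairs.

Read its endpoints from left to right. They form an initial run of left endpoints, then a sequence of *junctions*, then a final run of right endpoints. A junction is a maximal run of right endpoints followed by a maximal run of left endpoints.

**Lemma 3.** *Let $r_t$ and $l_{t'}$ lie in the same junction. There are a schedule $\omega$ and a set $I$ such that $\omega$ respects all forced pairs except $(t,t')$, and $\omega$ changes the outcome of $T_I$. The dates $t,t'$ have different owners, and neither owner is deleted by $I$.*

*Proof.* Permuting endpoints within a run changes no forced pair. So we can make $r_t$ and $l_{t'}$ adjacent and then exchange them. This removes exactly the forced pair $(t,t')$. By minimality, the new arrangement allows an unsafe schedule $\omega$, which changes the outcome of some $T_I$. This schedule must put $t'$ before $t$, so their owners differ.

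Suppose that $I$ deletes one of the two owners. Then the restriction of $\omega$ to the dates of $T_I$ respects all forced pairs, and can be realized by points in the original intervals. Place the dates of the deleted games as in a realization of the original order. The result is an allowed schedule that changes the outcome of $T_I$, a contradiction. □

We call $(t,t',\omega,I)$ an *obstruction* at that junction. It is *positive* if $T_I$ is won under the original order, and *negative* otherwise.

**Step 2: every group meets three junctions.**

**Lemma 4.** *Any $q$ of the games $G_1,\dots,G_n$ together have endpoints in at least three junctions.*

*Proof.* Call these games $K_1,\dots,K_q$, and suppose that they meet only the junctions $J_1<\dots<J_e$, with $e\le2$. Let $c_j$ be a point between the two runs of $J_j$, and put $c_0=-\infty$ and $c_{e+1}=+\infty$.

Realize the original order by points. Let $Z_0$ be a short interval just after the initial run, and let $Z_j$ be a short interval just after $J_j$. Choose them so that their closures contain no endpoint and none of the points.

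Consider a date $t$ of some $K_i$ whose point lies between $c_j$ and $c_{j+1}$. Its left endpoint belongs to the initial run or to one of $J_1,\dots,J_j$. Its right endpoint belongs to one of $J_{j+1},\dots,J_e$ or to the final run. Hence its interval contains $Z_j$.

Move each such date into $Z_j$. Within each $Z_j$, put the dates of $K_1$ first, then those of $K_2$, and so on, keeping the order inside each game. The resulting schedule is allowed, hence safe.

The $q+1$ prefix sums $K_1+\dots+K_i$, for $i\in[0,q]$, are now dated inside at most three intervals. By Lemma 2, two of them, with indices $i<i'$, belong to the same class. The dates of $K_{i'+1},\dots,K_q$ can be moved just beyond their intervals $Z_j$ without changing the schedule. Everything outside the longer prefix then forms a context dated outside the $Z_j$.

Deleting $K_{i+1},\dots,K_{i'}$ therefore leaves the value unchanged. Thus $T_\emptyset$ and another $T_I$ have the same outcome under a safe schedule, a contradiction. □

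**Step 3: choosing the parties.** For each $i\in[1,n]$, select three junctions containing an endpoint of $G_i$, or all of them if there are fewer. At each selected junction, choose an obstruction in which $G_i$ owns one of the two dates.

Join $i$ to every index in $[1,n]$ which is the other owner in one of these obstructions, or belongs to its set $I$. By Lemma 3, this graph has no loops. Each vertex creates at most $3(q+1)$ edges, so every subgraph has a vertex of degree at most $6(q+1)$. There is thus an independent set of size at least $n/(6q+7)\ge4kq$. Form $4k$ disjoint groups of $q$ games from it.

The obstructions chosen by a group lie in at least three junctions. This is clear if one member selected three junctions, and follows from Lemma 4 otherwise. Each group therefore has two obstructions of the same sign at different junctions. Keep these two. At least $2k$ groups have the same sign, and we discard the others. We treat the positive sign. For the negative sign, exchange "won" with "lost" and $\min$ with $\max$ in Step 4.

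For a kept obstruction, put $\eta=1$ if the group owns the right endpoint $r_t$, and $\eta=-1$ if it owns the left endpoint $l_{t'}$. Give each junction $J$ an independent uniform sign $\sigma_J\in\{-1,1\}$. With probability $\frac12$, the two obstructions of a group have opposite values of $\sigma_J\eta$. Fix signs for which this holds for at least $k$ groups.

These $k$ groups are parties $1,\dots,k$. Party $0$ consists of all other games, including $G_0$. By independence, in every kept obstruction of a party $i\ge1$, the other owner and all deleted games belong to party $0$.

**Step 4: the test.** Without changing the order of the endpoints, make each junction and each of the two outer runs a cluster of diameter less than 1. Put distinct clusters more than $2a$ apart.

Given $\mathbf z=(z_0,\dots,z_k)\in[1,a]^{k+1}$, shift every endpoint of party $i$ in every junction $J$ by $\sigma_Jz_i$. The clusters keep their order. The two endpoints of a date lie in different clusters, so we obtain an arrangement. The intervals of party $i$ depend only on $z_i$. Moreover:

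1. No new pair is forced, since within a junction all right endpoints already preceded all left endpoints.
2. If all $z_i$ are equal, the forced pairs are unchanged.
3. If $z_i\ne z_0$, one of the two obstructions of party $i$ satisfies $\sigma_J\eta\,(z_i-z_0)>0$. Its pair $(t,t')$ is then no longer forced, so by item 1 its schedule $\omega$ is allowed.

For every nonconstant $\mathbf z$, take an obstruction $(t,t',\omega,I)$ given by item 3, and realize $\omega$ by points in the shifted intervals. Use distinct points for distinct tuples. For $i\ge1$, put the sum of the games of party $i$, redated by these points, into a menu $\mathcal M_i(z_i)$. Put into $\mathcal M_0(z_0)$ the redated sum of the games of party $0$, omitting those deleted by $I$. All menus are nonempty. Define

$$A_i(z)=\min_{K\in\mathcal M_i(z)}K.$$

The choices from the menus precede all other moves. Hence $\sum_iA_i(z_i)$ is won iff every combination of menu entries is won.

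If $\mathbf z$ is not constant, the entries created for $\mathbf z$ add up to $T_I$ under $\omega$, which is lost.

If $\mathbf z$ is constant, take any entries. Their points, together with those of the games omitted by party $0$, lie in the intervals of the arrangement for $\mathbf z$. By item 2, they define a safe schedule. The entries add up to the game $T_I$ of a positive obstruction, so their sum is won.

We have obtained a positive test. Steps 1 to 3 do not depend on $a$, and Step 4 creates $O(a^{k+1})$ entries of constant size. The construction therefore takes time polynomial in $a$. □

### Proof of Theorem 1

The upper bounds follow from Proposition 1 and Theorems 2 and 3.

In case 2, an $O(N^{2-\varepsilon})$ algorithm would solve CNF-SAT in time $2^{(1-\varepsilon/2)n}|\varphi|^{O(1)}$, by Theorem 4(a) and Proposition 2. This contradicts SETH. In case 3, an $O(N^c)$ algorithm would solve it in time $2^{cn/k}|\varphi|^{O(1)}$ for every fixed $k$, by Theorem 4(b). This contradicts ETH.

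It remains to check that cases 1 and 3 are disjoint. In case 3, take a 2-party test on $[1,a]$, say a positive one (otherwise use $\min$ below). The games $\max_{z\in Z}A_1(z)$, for nonempty $Z\subseteq[1,a]$, are pairwise inequivalent. They can all be dated within one set of $a^{O(1)}$ dates. A narrow algebra has only $a^{O(1)}$ classes on such a set, by the proof of Theorem 2. This is fewer than $2^a-1$ for large $a$. □

### Proof of Proposition 3

(a) Every lottery is $\max$ or a projection. Write $G\le G'$ if the inequality holds between values in every context. All operators are monotonic, so postponing a $\max$ move cannot decrease a value, and dually for $\min$. Hence, for $s<t$ and $b\in\{0,1\}$,

$$\min{}_t(0,1)\le\min{}_s(0,1)\le b\le\max{}_s(0,1)\le\max{}_t(0,1).$$

Among these games, only $0$ and $1$ are incomparable. A move whose children are comparable is equivalent to one of them. By induction, every game is equivalent to one of the displayed forms, which have at most one date. The algebra is therefore narrow.

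For (b) and (c), we use two observations.

*Constants.* In both structures, $0_u$ is absorbing for $\otimes_u$, and $1_p\oplus_pp=1_p$. A constant $(p,u)$ of the unrestricted algebra can thus be imitated by a final lottery giving $u$ with plausibility $p$ and $0_u$ with plausibility $1_p$. So we may use such constants in normalized queries.

*Alphabets.* Given a positive test on $[1,a]$, take the subsets $Z$ of size $\lfloor a/2\rfloor$ as new letters. Party 1 plays $\min_{z\in Z}A_1(z)$ and chooses first. Every other party plays $\max_{z\in Z}A_i(z)$. The sum is won iff $Z_1\subseteq Z_i$ for all $i$, that is, iff all the sets are equal. Starting from four letters and iterating, we reach any alphabet in polynomial time.

(b) We prove the upper bound for unrestricted queries, which include normalized ones. Every move belongs to an agent who lowers the cost or to an adversary who raises it. Let $c(G)$ be the least $c$ such that the agent can force a leaf of $G$ with surprise $0$ and cost at most $c$. Put $c(G)=\infty$ if there is none.

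Consider at least $r$ games with the same finite $c(G)=c$. The agent can hold their sum to surprise $0$ and cost at most $c$. In each game, the adversary can force surprise at least $1$ or cost at least $c$. In the sum, this gives surprise $r$ or cost at least $c$, which is at least as bad as $(0,c)$ in every context. So the sum is equivalent to the constant $(0,c)$. For $c=\infty$, it is similarly equivalent to $(r,0)$.

Among more than $r(r+2)$ games, some $r+1$ share the same $c(G)$, and one of them can be deleted without effect. Hence $un(\mathcal A)\le r(r+2)$, and Theorem 3 applies.

For the lower bound, represent the letter $j\in[0,3]$ by the constant $(j,k(3-j))$. Before capping, the value of a sum of $k$ letters is $\sum_ij_i+k(3-\min_ij_i)$. It equals $3k$ if all letters agree, and is larger otherwise. For $r\ge3k+1$, this is a positive $k$-party test on four letters. We enlarge the alphabet and apply Proposition 2.

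(c) Take the threshold 5. For $j\in[2,5]$, define the constants

$$A(j)=(j+7,\ 2^8\cdot4^j),\qquad R(j)=(j,\ 2^8\cdot4^j),$$

and call the $A(j)$ *tokens*. A single token has value $2^{j+1}\ge8$. The empty sum has value $0$. A sum of two or more tokens has surprise at least 18, hence value below 4. Finally, $A(j)+R(l)$ has value $2^{j-l+1}+2^{l-j+1}$ rounded down. This is 4 if $j=l$, and at least 5 otherwise.

Let $B(j)$ be the minimum of the constant $(0,0)$ and the $R(l)$ with $l\ne j$. A sum of tokens and $B(j)$ is won iff it contains exactly one token and this token is $A(j)$. Enlarging the alphabet, with $B$ as party 1, preserves this property. So we may take literals as letters.

Given a quantified CNF formula, first play its prefix. The adversary then chooses a clause, and the agent chooses a literal $z$ in it, which selects $B(z)$. Next, for each variable, the agent selects either the constant $(0,0)$ or the token of the literal made true by that variable. The selected games are played along paths as in Proposition 2.

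The agent wins iff the formula is true. The query is normalized, has width 1, and has polynomial size. Membership in PSPACE follows by depth-first evaluation. □
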